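\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ZVAS}{$\mathbb{Z}$-VAS}
\newcommand{\ZVASS}{$\mathbb{Z}$-VASS}
\newcommand{\ZVASSr}{$\mathbb{Z}$-VASS$_{\mathrm{R}}$}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNEXP}{\textsf{coNEXP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\reach}{\mathit{reach}}

\begin{document}

\title{Integer Vector Addition Systems with Resets:\\
A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Haase and Halfon showed that the reachability relation of an integer vector
addition system with states and resets (\ZVASSr) is defined by an existential
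Presburger formula computable in logarithmic space, and that reachability and
coverability are \NP-complete. We give a short proof of this theorem. Earlier
proofs cut a run into consecutive phases and follow all counters through them.
Our formula treats each counter separately: it names the suffix of the run that
begins at the last reset of that counter, and asks only that the named suffixes
be compatible two at a time. The upper bound uses nothing beyond Euler's
theorem on walks and the membership of existential Presburger arithmetic in
\NP. The same argument yields the Haase--Halfon formula for generalized Parikh
images within their size bound, and the \coNEXP\ upper bound for inclusion
follows as in their paper.
\end{abstract}

\section{Introduction}

A vector addition system with states (VASS) is a finite automaton whose
transitions add integer vectors to a tuple of counters that must stay
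non-negative. Reachability asks whether one configuration leads to another.
Coverability asks the same, but allows the final counter values to exceed the
target. Inclusion compares the sets of counter values that two systems can
produce. If transitions may also reset counters to zero, then reachability is
undecidable~\cite{DFS98} and coverability is Ackermann-hard~\cite{Sch10}.

Haase \& Halfon~\cite{HH14} discovered that resets are far less costly when
counters may become negative. For the resulting model, \ZVASSr, they construct
in logarithmic space an existential Presburger formula for the whole
reachability relation. They conclude that reachability and coverability are
\NP-complete, and that inclusion is in \coNEXP. Their starting point, which is
also ours, is that the final value of a counter depends only on how often each
transition is taken from its last reset onwards. The difficulty is that
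different counters are last reset at different moments, and that $d$ such
moments can be ordered in $d!$ ways.

\subsubsection*{Our contribution.}
We reprove this theorem in full: the dimension is part of the input, numbers
are in binary, and both configurations are free variables of the formula. The
idea is to leave the order of the last resets out of the formula. Describe a
moment of a run by the current state and the multiset of transitions still to
be taken. Such descriptions are partially ordered by reachability, and pairwise
comparable elements of a partial order form a chain. So finitely many moments
between a given start and end lie on a common run as soon as any two of them
do. This is a conjunction of quadratically many conditions about paths in a
finite graph, none of which mentions resets. One case distinction per counter
then completes the formula.

The proof thus needs no permutation variables, no padding for counters that are
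never reset, no record of which resets are allowed in which phase, and no
induction adding up the effects of the phases. Generalized Parikh images, the
main tool of~\cite{HH14}, are not used either, and we recover their
definability as a by-product. We also include the \NP\ and \coNEXP\ lower
bounds, which involve no resets and for which we claim no novelty.

\subsubsection*{Related Work.}
Chistikov, Haase \& Halfon~\cite{CHH18} extend the construction
of~\cite{HH14}, with its permutations and its inductive evaluation of the
counters, to commutative context-free grammars. Pimpalkhare \&
Kincaid~\cite{PK24} treat context-free control by counting transitions in a
fixed sequence of phases that isolates the last resets.

The shortest earlier proof of the \NP\ bound that we know is due to Blondin,
Haase, Mazowiecki \& Raskin~\cite{BHMR21}; Kucharek \& Hofman~\cite{KH26}
adapt it to transfers. It simulates runs backwards in a product with the monoid
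of reset matrices, handles the initial vector with $d$ extra counters, guesses
a chain in the monoid to make the product small, and then calls the \NP\
algorithm for systems without resets. Because of the guess, this reduction does
not by itself give one formula of polynomial size for the reachability
relation. Our construction is deterministic and builds no auxiliary system.

All these proofs, like ours, rest on describing Parikh images by flow
equations and a connectivity condition. This technique is due to Seidl
\emph{et al.}~\cite{SSMH04} and Verma \emph{et al.}~\cite{VSS05}, and we prove
the case we need as Lemma~\ref{lem:path}. What we have not seen elsewhere is
the use of pairwise comparisons in Lemma~\ref{lem:suffix}.

\section{Preliminaries}
\label{sec:prelim}

We fix notation, state the classical results that we use, and define the model.

\subsubsection*{General Notation.}
Let $[d]=\{1,\dots,d\}$. Vectors are compared component-wise, and $\vec{e}_i$
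is the $i$-th unit vector. For a finite set $\Delta$, a vector
$\vec{f}\in\Z^\Delta$ and $T\subseteq\Delta$, we put
$\vec{f}(T)=\sum_{t\in T}\vec{f}(t)$. The \emph{Parikh image} of a word over
$\Delta$ is the vector $\vec{f}\in\N^\Delta$ that counts its letters, so
$\vec{f}(\Delta)$ is the length of the word. We let $\delta_{ps}$ be $1$ if
$p=s$ and $0$ otherwise.

We use \emph{Euler's theorem} in the following form, see
\emph{e.g.}~\cite{BG09}. Let $p,q$ be vertices of a finite directed multigraph.
Suppose that the in- and out-degree of every vertex $s$ satisfy
$\inn(s)+\delta_{ps}=\out(s)+\delta_{qs}$, and that every vertex incident with
an edge is reachable from $p$. Then some walk from $p$ to $q$ uses each edge
exactly once.

\subsubsection*{Presburger Arithmetic.}
An \emph{existential Presburger formula} is built from linear equations and
inequalities with integer coefficients using $\wedge$, $\vee$ and $\exists$.
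Variables range over $\Z$ and constants are written in binary. One can pass to
variables over $\N$ and unary constants in logarithmic space, by writing
integers as differences and expanding constants by repeated doubling with fresh
variables. Bounds in $O$-notation charge one unit for each variable or
constant.

Satisfiability of existential formulas is in \NP~\cite{BT76}. In
Section~\ref{sec:inclusion} only, we also use that truth of Presburger
sentences with quantifier prefix $\forall^*\exists^*$ is
\coNEXP-complete~\cite{Gra89,Haa14}.

\subsubsection*{Integer Vector Addition Systems.}
The model is that of~\cite{HH14}.

\begin{definition}
A \ZVASSr\ is a tuple $\cA=(Q,\Sigma,d,\Delta,\tau)$ with states $Q=[m]$, a
finite alphabet $\Sigma$, a dimension $d\ge1$ and transitions
$\Delta\subseteq Q\times\Sigma\times Q$. For each $a\in\Sigma$, $\tau(a)$ is a
map $\vec{v}\mapsto D_a\vec{v}+\vec{b}_a$ on $\Z^d$, where $D_a$ is a diagonal
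matrix over $\{0,1\}$ and $\vec{b}_a\in\Z^d$. If every $D_a$ is the identity,
$\cA$ is a \ZVASS. A \ZVAS\ is a \ZVASS\ with one state.
\end{definition}

A \emph{path} from $p$ to $q$ is a word
$(s_0,a_1,s_1)\cdots(s_{n-1},a_n,s_n)$ over $\Delta$ with $s_0=p$ and $s_n=q$;
the empty word is a path from every state to itself. We write
$p(\vec{v})\to^*q(\vec{w})$ if, for some such path, applying
$\tau(a_1),\dots,\tau(a_n)$ in turn to $\vec{v}$ gives $\vec{w}$. Let
$\reach(\cA,p(\vec{v}))$ be the set of all $\vec{w}$ such that
$p(\vec{v})\to^*q(\vec{w})$ for some $q$. Given systems and configurations with
numbers in binary, the three decision problems are:
\begin{itemize}
\item \emph{Reachability:} does $p(\vec{v})\to^*q(\vec{w})$ hold?
\item \emph{Coverability:} does $p(\vec{v})\to^*q(\vec{w}')$ hold for some
  $\vec{w}'\ge\vec{w}$?
\item \emph{Inclusion:} is
  $\reach(\cA,p(\vec{v}))\subseteq\reach(\cB,q(\vec{w}))$?
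\end{itemize}

\subsubsection*{The Known Lower Bound.}
Hardness needs neither resets nor states~\cite{HH14}.

\begin{lemma}
\label{lem:hard}
Reachability and coverability are \NP-hard for \ZVAS\ with all numbers in
$\{-1,0,1\}$.
\end{lemma}
\begin{proof}
The \NP-hard problem \textsc{Exact Cover}~\cite{Kar72} asks whether a family of
subsets of $[n]$ contains a partition of $[n]$. For each set, with
characteristic vector $\vec{c}$, take a loop that adds $(\vec{c},-\vec{c})$.
Every vector reachable from $\vec{0}$ has the form $(\vec{x},-\vec{x})$. Hence
$(\vec{1},-\vec{1})$ is coverable iff it is reachable, and it is reachable iff
a partition exists.\qed
\end{proof}

\section{Reachability in \ZVASSr\ is in \NP}
\label{sec:np}

Each counter gets its final value from one suffix of a path. We therefore want
to express that given vectors are the Parikh images of suffixes of \emph{one
and the same} path. The two lemmas below achieve this, and concern only the
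graph $(Q,\Delta)$. The first is the standard description of a single path.

\begin{lemma}[cf.~\cite{SSMH04,VSS05}]
\label{lem:path}
There is an existential formula $\varphi(p,\vec{f},q)$ of size
$O(|Q|+|\Delta|)$ that holds iff some path from $p$ to $q$ has Parikh
image~$\vec{f}$.
\end{lemma}
\begin{proof}
Let $\inn(s)$ and $\out(s)$ be the sums of $\vec{f}(t)$ over the transitions
$t$ entering and leaving $s$, respectively. The formula says that
$1\le p,q\le m$, that $\vec{f}\ge\vec{0}$, and that there are $z_1,\dots,z_m$
such that for every $s\in Q$,
\begin{gather}
\inn(s)+\delta_{ps}=\out(s)+\delta_{qs},\label{eq:balance}\\
p=s\ \vee\ \inn(s)=0\ \vee
\bigvee_{t=(s',a,s)\in\Delta}\bigl(\vec{f}(t)>0\wedge z_{s'}<z_s\bigr).
\label{eq:rank}
\end{gather}
Here (\ref{eq:balance}) abbreviates a disjunction over the four possible values
of $(\delta_{ps},\delta_{qs})$.

Every path satisfies (\ref{eq:balance}). It satisfies (\ref{eq:rank}) when
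$z_s$ is the time of its first visit to $s$, or $0$ if there is none.
Conversely, take a solution and form the multigraph with $\vec{f}(t)$ copies of
each $t$. A vertex $s\ne p$ incident with an edge has $\inn(s)>0$
by~(\ref{eq:balance}), so by~(\ref{eq:rank}) it has a predecessor with smaller
$z$-value. As $Q$ is finite, following such predecessors leads back to $p$.
Euler's theorem now gives the path.\qed
\end{proof}

The second lemma is the heart of the proof. The suffixes in it may come in any
order and need not be distinct.

\begin{lemma}
\label{lem:suffix}
For $k\ge1$ there is an existential formula
$\psi_k(p,q,\vec{f},\vec{g}_1,\dots,\vec{g}_k)$ of size
$O(k^2(|Q|+|\Delta|))$ that holds iff some path from $p$ to $q$ has Parikh
image $\vec{f}$ and has suffixes with Parikh images
$\vec{g}_1,\dots,\vec{g}_k$.
\end{lemma}
\begin{proof}
Write $(s,\vec{g})\preceq(s',\vec{g}')$ for $\varphi(s,\vec{g}-\vec{g}',s')$.
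This relation on $Q\times\Z^\Delta$ is reflexive, and it is transitive because
paths can be concatenated. With $c_i=(s_i,\vec{g}_i)$, put
\[
\psi_k\ =\ \exists s_1,\dots,s_k.\
\bigwedge_{i}\bigl((p,\vec{f})\preceq c_i\preceq(q,\vec{0})\bigr)\ \wedge\
\bigwedge_{i<j}\bigl(c_i\preceq c_j\vee c_j\preceq c_i\bigr).
\]
Given a path and $k$ suffixes, let $s_i$ be the state in which the $i$-th
suffix begins. Each required comparison is witnessed by the part of the path
between the two positions concerned.

Conversely, if $\psi_k$ holds, then the $c_i$ are pairwise comparable, so they
can be sorted:
\[
(p,\vec{f})\preceq c_{i_1}\preceq\dots\preceq c_{i_k}\preceq(q,\vec{0}).
\]
Concatenate paths witnessing these $k+1$ comparisons. Their Parikh images are
the differences of consecutive vectors in the chain. So the whole path has
image $\vec{f}$, and its part from $c_i$ onwards has image $\vec{g}_i$.\qed
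\end{proof}

Two suffixes suffice to locate the last occurrence of a transition from a set
$T\subseteq\Delta$. Let
\[
\last_T(\vec{g},\vec{h})\ =\
\bigl(\vec{g}(\Delta)=\vec{h}(\Delta)+1\ \wedge\ \vec{g}(T)=1\ \wedge\
\vec{h}(T)=0\bigr).
\]
If $\vec{g}$ and $\vec{h}$ are the images of two suffixes of one path, this
says precisely that the suffixes are $t\gamma$ and $\gamma$, where $t\in T$ and
$\gamma$ contains no transition from $T$. The main theorem follows.

\begin{theorem}[Haase \& Halfon~\cite{HH14}]
\label{thm:main}
From a \ZVASSr\ $\cA$ one can compute in logarithmic space an existential
Presburger formula $\Phi_\cA(p,q,\vec{v},\vec{w})$ of size
$O(d^2(|Q|+|\Delta|))$ that holds iff $p(\vec{v})\to^*q(\vec{w})$.
\end{theorem}
\begin{proof}
Let $T_i$ be the set of transitions that reset counter $i$, that is, whose
label $a$ has $D_a(i,i)=0$. Let $B\in\Z^{d\times\Delta}$ be the matrix whose
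column for $(s,a,s')$ is $\vec{b}_a$. Define
\begin{align*}
\theta_i\ =\ &\bigl(\vec{f}(T_i)=0\ \wedge\
  \vec{w}(i)=\vec{v}(i)+(B\vec{f})(i)\bigr)\\
 &\vee\ \bigl(\last_{T_i}(\vec{g}_i,\vec{h}_i)\ \wedge\
  \vec{w}(i)=(B\vec{g}_i)(i)\bigr),\\[1ex]
\Phi_\cA\ =\ &\exists\vec{f},\vec{g}_1,\vec{h}_1,\dots,\vec{g}_d,\vec{h}_d.\
\psi_{2d}(p,q,\vec{f},\vec{g}_1,\vec{h}_1,\dots,\vec{g}_d,\vec{h}_d)
\wedge\bigwedge_{i\in[d]}\theta_i.
\end{align*}
Consider any path with Parikh image $\vec{f}$, started with counter values
$\vec{v}$. If it never resets counter $i$, this counter ends at
$\vec{v}(i)+(B\vec{f})(i)$. Otherwise it ends at $(B\vec{g})(i)$, where
$\vec{g}$ is the image of the suffix that begins with the last reset of $i$.

Suppose that a path leads from $p(\vec{v})$ to $q(\vec{w})$, and let $\vec{f}$
be its image. Take for $\vec{g}_i$ and $\vec{h}_i$ the images of the suffixes
that begin with and just after the last reset of $i$, or $\vec{0}$ if there is
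no such reset. These values satisfy $\Phi_\cA$. Conversely, suppose that
$\Phi_\cA$ holds. Lemma~\ref{lem:suffix} gives a single path from $p$ to $q$
with image $\vec{f}$ for which all $\vec{g}_i$ and $\vec{h}_i$ are images of
suffixes. Whichever disjunct of $\theta_i$ holds, it says that this path takes
counter $i$ from $\vec{v}(i)$ to $\vec{w}(i)$.

Each $\theta_i$ has size $O(|Q|+|\Delta|)$, which gives the size bound. The
formula is printed by a constant number of nested loops over counters, states
and transitions, with the entries of $B$ copied from the input. This takes
logarithmic space.\qed
\end{proof}

\begin{corollary}
\label{cor:np}
Reachability and coverability in \ZVASSr\ are \NP-complete.
\end{corollary}
\begin{proof}
An instance is positive iff the existential sentence
$\Phi_\cA(p,q,\vec{v},\vec{w})$, respectively
$\exists\vec{w}'.\,\Phi_\cA(p,q,\vec{v},\vec{w}')\wedge\vec{w}'\ge\vec{w}$, is
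true. Hardness is Lemma~\ref{lem:hard}.\qed
\end{proof}

This completes the proof. The formula of~\cite{HH14} additionally reports the
following data about a run. Let the alphabet be
$\Sigma\uplus\{r_1,\dots,r_k\}$, and let $\sigma$ be a permutation of $[k]$.
A tuple $(\vec{\alpha}_0,\dots,\vec{\alpha}_k,\sigma)$ is a \emph{generalized
Parikh image} of a word $u$ if, for some $0\le\ell\le k$,
\begin{equation}
u=u_\ell\,r_{\sigma(\ell+1)}\,u_{\ell+1}\cdots r_{\sigma(k)}\,u_k,
\label{eq:gpi}
\end{equation}
where $u_j$ contains no $r_{\sigma(i)}$ with $i\le j$, the vector
$\vec{\alpha}_j\in\N^\Sigma$ counts the letters from $\Sigma$ in $u_j$ for
$j\ge\ell$, and $\vec{\alpha}_j=\vec{0}$ for $j<\ell$. These vectors are
obtained from differences of images of suffixes, so Lemma~\ref{lem:suffix}
captures them as well. The details are in Appendix~\ref{app:gpi}.

\begin{corollary}
\label{cor:gpi}
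Let $\cB$ be a finite automaton over $\Sigma\uplus\{r_1,\dots,r_k\}$, with
$k\ge1$. An existential formula for the generalized Parikh images of the words
accepted by $\cB$ can be constructed in time $O(k^2|\cB|)$. For a \ZVASSr\ over
such an alphabet, one can compute in logarithmic space an existential formula
stating that $p(\vec{v})\to^*q(\vec{w})$ along a path whose label has
generalized Parikh image $(\vec{\alpha}_0,\dots,\vec{\alpha}_k,\sigma)$.
\end{corollary}

\section{Inclusion for \ZVASS\ and \ZVASSr}
\label{sec:inclusion}

Since Theorem~\ref{thm:main} describes the whole reachability relation, it also
supports the application to inclusion made in~\cite{HH14}.

\begin{theorem}[Haase \& Halfon~\cite{HH14}]
Inclusion is \coNEXP-complete for \ZVASS\ and for \ZVASSr.
\end{theorem}

For the upper bound,
$\reach(\cA,p(\vec{v}))\subseteq\reach(\cB,q(\vec{w}))$ is expressed by
\[
\forall\vec{x},p'.\ \bigl(\Phi_\cA(p,p',\vec{v},\vec{x})\rightarrow
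\exists q'.\ \Phi_\cB(q,q',\vec{w},\vec{x})\bigr).
\]
This sentence has polynomial size and a prenex form with prefix
$\forall^*\exists^*$, so its truth can be decided in \coNEXP. The lower bound
is the next lemma. Appendix~\ref{app:inclusion} gives the reduction of Haase \&
Halfon in the form of a structural induction.

\begin{lemma}
\label{lem:inclusion}
Inclusion is \coNEXP-hard already for \ZVASS\ with numbers in unary.
\end{lemma}

We do not revisit inclusion for \ZVAS, which is now known to be
$\mathsf{\Pi}_2^{\mathsf{P}}$-complete~\cite{CHH18}.

\section{Concluding Remarks}

We obtained the reachability formula for \ZVASSr\ from one condition for each
counter and one comparison for each pair of suffixes. Its size is quadratic in
the dimension, as in~\cite{HH14}; the gain lies in the construction and its
proof.

Lemma~\ref{lem:suffix} and Theorem~\ref{thm:main} use the finiteness of $Q$
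only through Lemma~\ref{lem:path}. Apart from that, they only cut and
concatenate paths. They therefore apply to any control structure with finitely
many transition names whose states are integer vectors, provided that an
existential formula $\varphi(p,\vec{f},q)$ for its paths is given. For
commutative context-free grammars, where a state is a multiset of
non-terminals, such a formula is computable in polynomial time
(\cite{VSS05}, see~\cite[Prop.~7]{CHH18}). With it, the same proof gives the
\NP\ upper bound of~\cite{CHH18}.

\appendix

\section{Deferred Proof from Section~\ref{sec:np}}
\label{app:gpi}

\subsection{Proof of Corollary~\ref{cor:gpi}}

Let $\cB$ have states $Q$, transitions $\Delta$, initial state $q_0$ and final
states $F$, and let $|\cB|$ count its states, transitions and letters. Let
$M_i$ be the set of transitions labelled $r_i$. Let
$\lambda:\Z^\Delta\to\Z^\Sigma$ be the linear map that sums, for each
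$a\in\Sigma$, the entries of the transitions labelled $a$. Writing $\vec{h}_0$
for $\vec{f}$ and $\vec{g}_{k+1}$ for $\vec{0}$, let $\chi$ be the conjunction
of $\sigma(i)\ne\sigma(j)$ for $1\le i<j\le k$ and of
\begin{gather}
\bigwedge_{j\in[k]}\bigvee_{i\in[k]}\Bigl(\sigma(j)=i\wedge
\bigl((\vec{f}(M_i)=0\wedge\vec{g}_j=\vec{h}_j=\vec{f})\vee
\last_{M_i}(\vec{g}_j,\vec{h}_j)\bigr)\Bigr),\label{eq:marks}\\
\bigwedge_{0\le j\le k}\bigl(\vec{h}_j\ge\vec{g}_{j+1}\ \wedge\
\vec{\alpha}_j=\lambda(\vec{h}_j-\vec{g}_{j+1})\bigr).\label{eq:gaps}
\end{gather}
The required formula is
\[
\exists q,\vec{f},\vec{g}_1,\vec{h}_1,\dots,\vec{g}_k,\vec{h}_k.\
q\in F\wedge
\psi_{2k}(q_0,q,\vec{f},\vec{g}_1,\vec{h}_1,\dots,\vec{g}_k,\vec{h}_k)
\wedge\chi.
\]
It consists of $O(k^2)$ parts, each written in time $O(|\cB|)$.

Suppose that an accepting path with image $\vec{f}$ has a label decomposed as
in~(\ref{eq:gpi}). For $j\le\ell$ the letter $r_{\sigma(j)}$ does not occur,
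and we put $\vec{g}_j=\vec{h}_j=\vec{f}$. For $j>\ell$ its displayed occurrence
is the last one, and we let $\vec{g}_j,\vec{h}_j$ be the images of the suffixes
that begin with and just after it. These values satisfy the formula.

Conversely, take a solution. Then $\sigma$ is a permutation of $[k]$, and
Lemma~\ref{lem:suffix} gives an accepting path with image $\vec{f}$ for which
all $\vec{g}_j,\vec{h}_j$ are images of suffixes. By (\ref{eq:marks})
and~(\ref{eq:gaps}),
\[
\vec{f}\ge\vec{g}_1\ge\vec{h}_1\ge\dots\ge\vec{g}_k\ge\vec{h}_k.
\]
Hence the indices $j$ with $\vec{h}_j=\vec{f}$ form an initial segment
$[\ell]$, possibly empty. They are exactly the indices at which the first
alternative of~(\ref{eq:marks}) holds, since the second makes $\vec{h}_j$ the
image of a proper suffix. So $r_{\sigma(1)},\dots,r_{\sigma(\ell)}$ do not
occur on the path, and the last occurrences of
$r_{\sigma(\ell+1)},\dots,r_{\sigma(k)}$ appear in this order. Cutting the
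label at these occurrences gives~(\ref{eq:gpi}), and by~(\ref{eq:gaps}) the
$\vec{\alpha}_j$ have the required values.

For the second statement, use $\psi_{2d+2k}(p,q,\vec{f},\dots)$. Impose
$\theta_1,\dots,\theta_d$ on its first $2d$ suffixes and $\chi$ on the other
$2k$. By Lemma~\ref{lem:suffix}, both conditions refer to the same path. The
formula is printed in logarithmic space as in Theorem~\ref{thm:main}.\qed

\section{Deferred Proof from Section~\ref{sec:inclusion}}
\label{app:inclusion}

\subsection{Proof of Lemma~\ref{lem:inclusion}}

Consider a sentence $\forall\vec{x}\in\N^m.\,\exists\vec{y}\in\N^n.\,\xi$ with
$\xi$ quantifier-free and constants in unary. After removing negations and
numbering the occurrences of atoms, $\xi$ is built by $\wedge$ and $\vee$ from
the inequalities $(\vec{z}+K\vec{x}-L\vec{y})(i)\ge0$, $i\in[k]$, each used
once. Here $K,L$ are integer matrices and $\vec{z}\in\Z^k$.

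For a subformula $\eta$, let $Z_\eta$ be the set of vectors in $\Z^k$ that
vanish outside the indices of the atoms of $\eta$. Let $U_\eta$ consist of
those $\vec{u}\in Z_\eta$ that satisfy $\eta$ when atom $i$ is read as
$\vec{u}(i)\ge0$. The sentence is true iff
\begin{equation}
\vec{z}+K\N^m\ \subseteq\ L\N^n+U_\xi.\label{eq:incl}
\end{equation}
The left side is the reachability set of a \ZVAS\ that starts at $\vec{z}$ and
whose loops add the columns of $K$.

For the right side, $U_\eta=\N\vec{e}_i$ if $\eta$ is atom $i$. Since the two
arguments of a connective share no atom, we also have
\[
U_{\eta\wedge\zeta}=U_\eta+U_\zeta,\qquad
U_{\eta\vee\zeta}=(U_\eta+Z_\zeta)\cup(Z_\eta+U_\zeta).
\]
Moreover, $Z_\eta$ is the sum of the sets $\N\vec{e}_i+\N(-\vec{e}_i)$ over the
atoms $i$ of $\eta$. The right side of~(\ref{eq:incl}) is thus built by sums
and unions from $O(n+k^2)$ sets of the form $\N\vec{b}$.

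Translate this expression into a \ZVASS\ with an entry and an exit state. A set
$\N\vec{b}$ becomes one state with a loop adding $\vec{b}$. A sum becomes a
series composition, and a union becomes a parallel composition with a fresh
entry and exit. All connecting transitions add $\vec{0}$. By induction, the
vectors added by paths from entry to exit form exactly the set denoted by the
expression. Every state reaches the exit through connecting transitions alone,
so this set is also the reachability set from the entry with counters
$\vec{0}$. Both systems can be read off the sentence in polynomial time, and
they contain no numbers other than $0$, $\pm1$ and the entries of $K$, $L$
and~$\vec{z}$.\qed

\end{document}
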